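# A Short Proof of the EnbPI Coverage Guarantee for Dynamic Time-Series

Claude

*Autonomous unpublished manuscript*

## Layout

1. Introduction
2. Problem Setup
3. Theoretical Analyses
4. Example
5. Conclusion and Extension

## 1. Introduction

- **Goal:** Give a short, self-contained proof of the main theorem of Xu and Xie (2021). It says that, for strongly mixing errors, the EnbPI interval built from $T$ residuals with root-mean-square error $\delta_T$ satisfies
$$\left|P(Y_{T+1}\notin C^\alpha_{T,T+1})-\alpha\right|\le C\left((\log T/T)^{1/3}+\delta_T^{2/3}\right).\tag{1}$$

- **Challenges:**
  1. The test error depends on the errors that determine the interval.
  2. The residuals need not be stationary or mixing.
  3. The residuals are accurate only on average.

- **Existing Proof:** Xu and Xie, following Chernozhukov et al. (2018), show that the whole empirical CDF of the residuals is close to the error CDF.
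  1. One lemma bounds the empirical process of the errors uniformly. It rests on a maximal inequality for mixing sequences (Rio, 2017).
  2. A second lemma compares the empirical CDFs of residuals and errors, again uniformly.
  3. A final argument transfers both bounds to the conformal p-value.

  The extended version (Xu and Xie, 2023) states the first term of the rate as $(\log T)^{2/3}/T^{1/3}$, as do the later extensions by Xu et al. (2024) and Meyer and Xu (2026).

- **Closest Related Work:** Studying a sample quantile through one deterministic threshold is classical (Serfling, 1980).
  1. Oliveira et al. (2024) and Duchi (2025) use this device for split conformal prediction.
  2. Zhai et al. (2026a) obtain a $T^{-1/3}$ gap for a fixed predictor under functional dependence. Zhai et al. (2026b) allow a fitted predictor with small sup-norm error, assuming upper and lower bounds on the growth of the score CDF.
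  3. These results do not cover leave-one-out residuals controlled only in mean square.

- **Contribution:**
  1. We prove (1) with one count and one use of Chebyshev's inequality. The proof combines the fixed threshold above with the count of inaccurate residuals used by Chernozhukov et al. and by Xu and Xie. Neither ingredient is new. Together they make all three stages of the existing proof unnecessary.
  2. The bound has explicit constants and no logarithm. A separate short argument improves $T^{-1/3}$ to $T^{-1/2}$.
  3. We make explicit a condition on the test residual. The 2021 slides omit it, although their proof needs it, and the 2023 version includes it. We use a weaker form of that condition, and Section 4 shows that (1) is false without one.

## 2. Problem Setup—Data and Objective

- The responses follow $Y_t=f(X_t)+\epsilon_t$, where $f:\mathbb R^d\to\mathbb R$ is unknown and each $\epsilon_t$ has CDF $F$.
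- We observe $T$ pairs and fix $\alpha\in(0,1)$. The objective is to bound the marginal coverage gap on the left of (1).

## 2. Problem Setup—Prediction

- EnbPI runs a regression algorithm $\mathcal A$ on bootstrap samples of size $T$. It aggregates the fitted models into predictors $\hat f_{-t}$ that do not use $(X_t,Y_t)$. The residuals and the interval are
$$\hat\epsilon_t=|Y_t-\hat f_{-t}(X_t)|,\qquad C^\alpha_{T,T+1}=\left[\hat f_{-(T+1)}(X_{T+1})\pm\hat q\right].$$

- Here $\hat q$ is any empirical $(1-\alpha)$ quantile of $\hat\epsilon_1,\dots,\hat\epsilon_T$. That is, at most $(1-\alpha)T$ of them lie strictly below $\hat q$, and at most $\alpha T$ lie strictly above it. Hence
$$\begin{aligned}Y_{T+1}\in C^\alpha_{T,T+1}&\implies\#\{i\le T:\hat\epsilon_i<\hat\epsilon_{T+1}\}\le(1-\alpha)T,\\ Y_{T+1}\notin C^\alpha_{T,T+1}&\implies\#\{i\le T:\hat\epsilon_i>\hat\epsilon_{T+1}\}\le\alpha T.\end{aligned}\tag{2}$$
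The proof uses nothing else about the algorithm, and ties are allowed.

- The estimation error at time $t$ is $\Delta_t:=\hat\epsilon_t-|\epsilon_t|$.

## 3. Theoretical Guarantee

- With the normalization of Xu and Xie (2023), the strong mixing coefficients are, for $k\ge0$,
$$\alpha_k:=2\sup\left\{|P(A\cap B)-P(A)P(B)|:\ n\ge1,\ A\in\sigma(\epsilon_t:t\le n),\ B\in\sigma(\epsilon_t:t\ge n+k)\right\}.$$

- **Assumptions:**
  1. *Data Regularity.* The errors are stationary with $\sum_{k\ge0}\alpha_k\le M<\infty$, and $F$ is $L$-Lipschitz.
  2. *Estimation Quality.* For a constant $\delta_T\ge0$, we have $\sum_{t=1}^T\Delta_t^2\le T\delta_T^2$ almost surely.

- **Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, $\alpha\in(0,1)$ and $\eta\ge0$,*
$$\left|P(Y_{T+1}\notin C^\alpha_{T,T+1})-\alpha\right|\le2(M/T)^{1/3}+2(2L\delta_T)^{2/3}+2L\eta+P(|\Delta_{T+1}|>\eta).\tag{3}$$
*In particular, if $E\Delta_{T+1}^2\le\delta_T^2$, then*
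$$\left|P(Y_{T+1}\notin C^\alpha_{T,T+1})-\alpha\right|\le2(M/T)^{1/3}+4(2L\delta_T)^{2/3}.\tag{4}$$

## 3. Theoretical Analyses—Remarks

1. **Rate.** For $T\ge2$, (4) gives (1) with $C=\max\{3M^{1/3},\,4(2L)^{2/3}\}$.

2. **Assumptions.**
   1. The 2021 statement measures estimation error by $|\hat\epsilon_t-\epsilon_t|$, and the 2023 statement by $|\hat f_{-t}(X_t)-f(X_t)|$. Both are at least $|\Delta_t|$ by the reverse triangle inequality. Either version therefore implies our Assumption 2.
   2. Assumption 2 of the 2023 version also requires $|\hat f_{-(T+1)}(X_{T+1})-f(X_{T+1})|\le\delta_T$. This implies the condition for (4). Bound (3) needs no such condition.

3. **Applicability.** The proof does not use the position of the test index. It holds at every $t>T$ and for every batch size, with $\Delta_t$ in place of $\Delta_{T+1}$, provided the $T$ residuals in use satisfy Assumption 2. It also covers split conformal prediction with $T$ calibration points.

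## 3. Theoretical Analyses—Proof

Write $S_t=|\epsilon_t|$ and $\hat S_t=\hat\epsilon_t$. The CDF $G$ of $S_t$ is $2L$-Lipschitz. Let $\Gamma$ be the right side of (3), fix $a\in(0,1)$, and put
$$u=(M/T)^{1/3},\qquad v=(2L\delta_T)^{2/3},\qquad h=v/(2L),$$
$$N(x)=\#\{i\le T:S_i\le x\},\qquad R=\#\{i\le T:\hat S_i<\hat S_{T+1}\}.$$

- **Count.** Since $vh^2=\delta_T^2$, Assumption 2 allows at most $vT$ indices $i\le T$ with $|\Delta_i|>h$. So if $N(x)>(a+v)T$, then more than $aT$ indices $i\le T$ have $\hat S_i\le x+h$. Therefore, for any $x$, almost surely
$$R\le aT\quad\implies\quad N(x)\le(a+v)T\quad\text{or}\quad\hat S_{T+1}\le x+h.\tag{5}$$

- **Chebyshev.** We claim that
$$P(R\le aT)\le a+\Gamma.\tag{6}$$
This is trivial if $a+u+v\ge1$. Otherwise choose $x$ with $G(x)=a+u+v$. Then $N(x)$ is a sum of indicators with mean $(a+u+v)T$, and the definition of $\alpha_k$ gives
$$\operatorname{Var}N(x)\le\tfrac12\sum_{i,j\le T}\alpha_{|i-j|}\le MT.\tag{7}$$
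The first alternative in (5) thus has probability at most $M/(Tu^2)=u$. The second has probability at most
$$G(x+h+\eta)+P(|\Delta_{T+1}|>\eta)\le a+u+2v+2L\eta+P(|\Delta_{T+1}|>\eta).$$
Adding the two proves (6).

- **Change of sign.** By (2) and (6) with $a=1-\alpha$, the interval covers with probability at most $1-\alpha+\Gamma$. Replacing $(S_t,\hat S_t)$ by $(-S_t,-\hat S_t)$ preserves the Lipschitz constant, the mixing bounds and $|\hat S_t-S_t|$, so (6) holds for this pair too. With $a=\alpha$, (2) then shows that the interval misses with probability at most $\alpha+\Gamma$. These two bounds are (3).

For (4), take $\eta=h$. Then $2L\eta=v$, and Markov's inequality gives $P(|\Delta_{T+1}|>h)\le v$. (If $\delta_T=0$, this probability is zero.) ∎

## 4. Example—The Test Residual Must Be Controlled

- **Data:** Let $f\equiv0$ and $X_t=t$, and let the $\epsilon_t$ be i.i.d. uniform on $[0,1]$. Assumption 1 holds.
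- **Regression $\mathcal A$:** Given any $n$ data points, return $x\mapsto2\cdot\mathbf 1\{x>n\}$. Every bootstrap model, and hence every mean, median or quantile of these models, equals $2\cdot\mathbf 1\{x>T\}$.
- **Outcome:** We have $\hat\epsilon_t=\epsilon_t$ for $t\le T$, so Assumption 2 holds with $\delta_T=0$, also in its 2021 form. However, $\hat\epsilon_{T+1}=2-\epsilon_{T+1}>1\ge\hat q$ almost surely. The coverage gap is $1-\alpha$ for every $T$.

Thus Assumptions 1 and 2 alone cannot give (1), and the last term of (3) cannot be dropped.

## 5. Conclusion

- The EnbPI guarantee follows from the deterministic implication (5) and the variance bound (7).
- Each side of the guarantee needs the empirical CDF at one nonrandom point. No maximal inequality or uniform comparison of CDFs is required.
- Dependence enters only through (7). Theorem 1 therefore holds for any errors with a common $L$-Lipschitz CDF and $\sup_x\operatorname{Var}N(x)\le MT$.

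## 5. Extension

The proof of Theorem 1 uses neither of the following results.

- **Coverage over time.** When the window slides, no separate condition on the test residual is needed on average.

  **Corollary.** *Suppose that Assumption 1 holds, that $C^\alpha_{T,t}$ uses $\hat\epsilon_{t-T},\dots,\hat\epsilon_{t-1}$, and that Assumption 2 holds on every window of $T$ consecutive indices. Then*
$$\frac1T\sum_{t=T+1}^{2T}\left|P(Y_t\notin C^\alpha_{T,t})-\alpha\right|\le2(M/T)^{1/3}+4(2L\delta_T)^{2/3}.$$

  *Proof.* Average (3) over $t$ with $\eta=h$. At most $vT$ indices in $\{T+1,\dots,2T\}$ have $|\Delta_t|>h$, so the last term averages to at most $v$. ∎

- **A faster rate.** Using (5) at dyadically spaced thresholds, a standard peeling device, improves the exponent. At each threshold we delete a block of indices just before the test point. Barber and Pananjady (2026) use such a deletion for split conformal prediction, and their bound gives a coverage loss of order $T^{-1/2}$ under the stronger condition of summable $\beta$-mixing coefficients. Zhai et al. (2026a) reach that order with additional density conditions.

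  **Theorem 2.** *Theorem 1 remains true with $2(M/T)^{1/3}$ replaced by $7(M/T)^{1/2}$.*

  *Proof.* Only (6) needs to be improved. Keep the notation of Section 3, and set
$$b=a+v,\qquad W=G(S_{T+1})-b-2L(h+\eta),\qquad D=\{R\le aT,\ |\Delta_{T+1}|\le\eta\}.$$
Since $G$ is continuous, $G(S_{T+1})$ is uniform on $[0,1]$. We show that, for every $w>0$,
$$P\left(D\cap\{w<W\le2w\}\right)\le\frac{5M}{wT}.\tag{8}$$

  If $b+w\ge1$, the event is empty. Otherwise choose $x$ with $G(x)=b+w$. On the event we have $G(S_{T+1})>G(x+h+\eta)$, and hence $\hat S_{T+1}>x+h$. So (5) forces $N(x)\le bT$, and therefore $N'\le bT$, where
$$N'=\#\{i\le T-m:S_i\le x\},\qquad m=\lfloor wT/2\rfloor.$$

  Now $EN'\ge(b+w)T-m\ge bT+wT/2$, and $\operatorname{Var}N'\le MT$ as in (7). Chebyshev's inequality gives $P(N'\le bT)\le4M/(w^2T)$.

  The count $N'$ depends on $\epsilon_1,\dots,\epsilon_{T-m}$, and $W$ depends on $\epsilon_{T+1}$. The mixing coefficients are nonincreasing, so $\alpha_{m+1}\le M/(m+1)\le2M/(wT)$. Hence
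$$P(N'\le bT,\ w<W\le2w)\le\frac{4M}{w^2T}\cdot w+\frac{\alpha_{m+1}}2\le\frac{5M}{wT},$$
which proves (8).

  Sum (8) over $w=2^jw_0$ for $j\ge0$, with $w_0=(10M/T)^{1/2}$:
$$P(D)\le P(W\le w_0)+\frac{10M}{w_0T}\le a+2v+2L\eta+2(10M/T)^{1/2}.$$
Since $2\sqrt{10}<7$, adding $P(|\Delta_{T+1}|>\eta)$ gives the improved form of (6). The change of sign and the choice $\eta=h$ finish the proof as before. ∎
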